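# Relabeling with Weight Noise Prevents Norm-Bounded Networks from Memorizing Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-algorithmic tasks such as triangle counting require exact answers, and their labels are unchanged when vertices are renamed. Zhang, Zhang, Liu and Ré train on such tasks with random relabelings and Gaussian weight noise, and ask whether perfect generalization is attainable. We study this question for fully connected networks on $n$-vertex Erdős–Rényi graphs, as $n\to\infty$. We assume fixed depth and noise level, bounded hidden weights in the mean-field scaling, and a bounded activation (or a Lipschitz one, with one hidden layer). The width may be exponential in $n$ and the output weights polynomial in $n$.

With noise and relabeling retained at test time, we prove that $\mathrm{polylog}(n)$ training graphs make the error of exact prediction at most eight times the training loss plus $o(1)$, simultaneously for all such networks. Consequently, gradient training of the output layer of a two-layer network learns any fixed subgraph count, exactly on almost all graphs, in polynomial time. With only one of the two ingredients, the same networks can memorize $n^{1/10}$ random labels. Finally, minimizing the Hessian trace is no substitute for the noise. Given all relabelings of between $\log n$ and $n^{1/10}$ graphs from $G(n,1/2)$, every flattest or least-norm two-layer leaky ReLU interpolator, averaged over relabelings, miscounts the triangles of almost every test graph.

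## 1 Introduction

A model trained on a reasoning task can fit its examples long before it learns the underlying rule, a delay known as grokking [16]. Zhang, Zhang, Liu and Ré [24] shorten this delay with label-invariant Hessian regularization (LIHR). Their method moves each input toward a label-preserving transformation of itself and evaluates the gradient at randomly perturbed weights. On graph tasks the transformations rename vertices. Test accuracy on these tasks improves but stays below 100%, and the authors ask whether the gap can be closed.

Standard bounds do not explain why a few graphs should be enough. An orbit contains at most $n!$ of the $2^{\binom n2}$ graphs, so augmentation covers a negligible part of the input space. Exact counting also requires a relative accuracy that is inverse polynomial in $n$. Norm-based and PAC-Bayes bounds depend polynomially on the weights and on the inverse accuracy, so they call for polynomially many examples.

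In this paper, we show that relabeling and weight noise together remove almost all of a network's capacity to memorize. We consider Erdős–Rényi inputs, a fixed noise level, and fixed-depth networks with bounded hidden weights (Assumption 2.2). On typical graphs, the LIHR loss of every such network is within $1/n$ of a single linear space of dimension $\mathrm{polylog}(n)$. This space is built from signed subgraph counts. Noise limits the number of edges in the subgraphs that matter, and relabeling limits the number of their vertices of degree at least two.

This leads to three contributions.

- **A uniform bound (Theorem 3.1).** For the networks above, polylogarithmically many graphs ensure that small training loss implies small test error. The width can be exponential and the output weights polynomial. The power of the logarithm does not depend on the depth.
- **Exact counting (Theorem 3.2).** LIHR applied to the output layer of a random two-layer network learns every fixed subgraph count from polylogarithmically many graphs in polynomial time.
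- **Separations (Corollary 3.3 and Theorem 3.4).** Either ingredient alone permits polynomial memorization. With full augmentation and no noise, the flattest and the least-norm two-layer leaky ReLU interpolators still fail to count triangles after $n^{1/10}$ training graphs.

The results are asymptotic and concern fully connected networks. They do not cover the transformers or the small graphs used in the experiments of [24].

## 2 Our Approach

### 2.1 Problem Setup

Let $d=\binom n2$. Draw a graph $A\sim G(n,p)$, where $n^{-2}\le p\le 1-n^{-2}$. The input is the standardized adjacency vector $x\in\mathbb R^d$, with
$$x_e=\frac{A_e-p}{\sqrt{p(1-p)}},\qquad |x_e|\le n .$$
The first $q\ge 0$ vertices are *roots*, which specify a query. Let $\mathcal G$ be the group of vertex permutations that fix the roots, acting by $(gx)_{ge}=x_e$. The label $y$ has an arbitrary conditional law given $x$. We observe $N$ independent pairs $(x_i,y_i)$.

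**Example 2.1** (Counting tasks). The number of copies of a fixed graph is a $\mathcal G$-invariant polynomial of bounded degree in $A$. So are the degree of a root and the number of paths of a fixed length between two roots.

A network with $L$ hidden layers of width $m$ computes
$$h^1_j=\phi\Big(\frac{\langle w^1_j,x\rangle}{\sqrt d}+b^1_j\Big),\qquad h^{l}_j=\phi\Big(\frac{\langle w^l_j,h^{l-1}\rangle}{m}+b^l_j\Big),\qquad f_W(x)=a_0+\frac{\langle a,h^L\rangle}{m}.$$
The offset $a_0$ is neither perturbed nor penalized. A two-layer network is one with $L=1$. For $v\in\mathbb R^k$, write $\mathrm{rms}(v)=\|v\|/\sqrt k$.

**Assumption 2.2.** The integers $L,q$ and the positive numbers $\sigma,\Lambda,C$ do not depend on $n$, and the following hold.

1. The width satisfies $n\le m\le 2^d$, and the labels satisfy $|y|\le n^C$.
2. Either $\phi$ is measurable with $|\phi|\le1$, or $L=1$ and $\phi$ is 1-Lipschitz with $\phi(0)=0$.
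3. The weights lie in the set $\mathcal W$ defined by $\mathrm{rms}(w_j^l)\le\Lambda$ and $|b_j^l|,\ |a_0|,\ \mathrm{rms}(a)\le n^C$.

The bound $\Lambda$ keeps a network from making the noise irrelevant by rescaling its neurons.

### 2.2 Measuring Generalization

Let $U$ add independent $\mathcal N(0,\sigma^2)$ noise to every parameter except $a_0$. Let $g,g'$ be independent and uniform in $\mathcal G$. For $\alpha\in[0,1]$, define
$$\tilde x=(1-\alpha)gx+\alpha g'x,\qquad \ell_W(x,y)=\mathbb E_{U,g,g'}\big(f_{W+U}(\tilde x)-y\big)^2 .$$
The training loss and the capped test loss are
$$\hat{\mathcal L}(W)=\frac1N\sum_{i=1}^N\ell_W(x_i,y_i),\qquad \mathcal L(W)=\mathbb E\min\{1,\ell_W(x,y)\}.$$
For $\alpha=1$, $\hat{\mathcal L}$ is the LIHR-Rand objective of [24] with the squared loss. For other $\alpha$, it is that objective on the training set closed under relabeling. Our bound allows interpolation, although the gain comes from relabeling and noise.

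For integer labels, we predict by drawing $U,g,g'$ and rounding $f_{W+U}(\tilde x)$. Markov's inequality gives
$$\mathrm{err}(W):=\Pr\big[|f_{W+U}(\tilde x)-y|\ge\tfrac12\big]\le4\mathcal L(W).\tag{1}$$
The same bound holds for the averaged predictor $\bar f_W(x)=\mathbb E_{U,g,g'}f_{W+U}(\tilde x)$, because $(\bar f_W(x)-y)^2\le\ell_W(x,y)$.

### 2.3 A Training Procedure

Our main bound does not depend on the optimizer. To show that small training loss can be reached efficiently, we use the following instance of LIHR-Rand.

**Algorithm 1** (LIHR-Rand on the output layer, $L=1$).

1. Draw $w_j\sim\mathcal N(0,I_d)$ and $b_j\sim\mathrm{Unif}[-n^2,n^2]$ independently. Set $\theta=(a_0,a/\sqrt m)=0$.
2. At each step, draw a training pair and fresh $U,g,g'$. Take a gradient step in $\theta$ on $(f_{W+U}(\tilde x)-y)^2$, and project onto $\{\|\theta\|\le n^C\}$.
3. Return the average iterate.

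## 3 Generalization Guarantees for Graph-Algorithmic Tasks

### 3.1 Main Results

**Theorem 3.1.** *Under Assumption 2.2, there are constants $c=c(C,q)\ge1$ and $n_0=n_0(L,q,\sigma,\Lambda,C)$ with the following property. Let $n\ge n_0$, $N\ge1$, $\alpha\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*
$$\mathcal L(W)\le2\hat{\mathcal L}(W)+\frac{(\log n)^c\log(2N)+4\log(4/\delta)}{N}+\frac4n.\tag{2}$$

For integer labels and $N\ge(\log n)^{c+1}$, equations (1) and (2) give, with probability $1-o(1)$,
$$\mathrm{err}(W)\le8\hat{\mathcal L}(W)+o(1)\qquad\text{for all }W\in\mathcal W.$$
This covers every iterate of any optimizer that stays in $\mathcal W$, including one that trains all layers. Such a run has no phase with vanishing training loss and nonvanishing test error. The proof is in Appendix A.

For the remaining results, let $L=1$ and $\phi(z)=\max\{z,\lambda z\}$, where $\lambda\in[0,1)$ is fixed. Their proofs are in Appendix B.

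**Theorem 3.2.** *Fix $q$, $k$, $\sigma>0$ and $\alpha\in[0,1]\setminus\{1/2\}$. Let $y$ be an integer-valued, $\mathcal G$-invariant polynomial in $A$ of degree at most $k$, with coefficients at most $n^k$ in absolute value. There are constants $C,c$, a step size, and a width and number of steps polynomial in $n$, such that the following holds. Given $N\ge(\log n)^{c+1}$ graphs, with probability $1-o(1)$ the output of Algorithm 1 satisfies*
$$\hat{\mathcal L}(W)\le\frac1n,\qquad \mathrm{err}(W)=O\Big(\frac{(\log n)^c\log N}{N}+\frac1n\Big)=o(1).$$

### 3.2 Removing One Component

In this subsection, $p=1/2$, $q=0$ and $\alpha=1$. We first compare memorization capacities.

**Corollary 3.3.** *Fix $\sigma>0$, $\Lambda=2$ and a sufficiently large $C$, and let $c$ be as in Theorem 3.1. Let the labels be uniform signs independent of the graphs. The following hold with probability $1-o(1)$.*

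1. *If $N\ge(\log n)^{c+1}$ and $n\le m\le2^d$, every $W\in\mathcal W$ has $\hat{\mathcal L}(W)\ge1/5$.*
2. *If $N\le n^{1/10}$ and either the noise or the relabeling is removed from the objective, some $W\in\mathcal W$ of polynomial width has training loss at most $1/n$.*

The second statement only shows that bad solutions exist. We next show that two standard regularizers select bad solutions on an actual counting task.

Let $T(x)$ be the number of triangles, and set $\sigma=0$. Call $W$ an *interpolator* if $f_W(gx_i)=T(x_i)$ for all $i$ and $g$. No bound on its weights is imposed. Define
$$\mathcal R_{\rm wd}(W)=\sum_j\big(a_j^2+\|w_j\|^2+b_j^2\big),\qquad \mathcal R_{\rm H}(W)=\frac2N\sum_i\mathbb E_g\big\|\nabla_{a,w,b}f_W(gx_i)\big\|^2,$$
with the convention $\phi'(0)=1$. At an interpolator with no zero training pre-activation, $\mathcal R_{\rm H}$ is the trace of the Hessian of the augmented loss in $(a,w,b)$.

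**Theorem 3.4.** *Let $\log n\le N\le n^{1/10}$ and $m\ge n^2$. Let $\mathcal R=\mathcal R_{\rm wd}$, or let $\lambda>0$ and $\mathcal R=\mathcal R_{\rm H}$. With probability $1-o(1)$, interpolators exist, and every interpolator whose value of $\mathcal R$ is within a factor two of the infimum satisfies*
$$\Pr_x\big[\,|\bar f_W(x)-T(x)|\le n^{0.48}\,\big]=o(1).$$
*In particular, $\hat{\mathcal L}(W)=0$ and $\mathcal L(W)=1-o(1)$.*

Weight noise is often analyzed through the Hessian trace, which is its second-order approximation [23, 24]. On this task, noise of a fixed size on bounded neurons gives a guarantee that choosing the flattest interpolator does not. Theorem 3.4 concerns these two selection rules and is not a lower bound for all learners.

## 4 Related Work

**Generalization under invariance.** Chen, Dobriban and Lee [4] analyze augmentation as averaging over orbits, and Shao, Montasser and Blum [18] study it in the PAC model. For kernels and random features, Mei, Misiakiewicz and Montanari [13] prove gains of up to a factor of the input dimension, for groups of degeneracy at most one. Other results treat kernel regression [1, 19], projection estimators [20] and invariant Barron classes [22]. We know of no earlier bound for exact prediction on graphs that is polylogarithmic in $n$ and uniform over networks with polynomial output weights.

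**Noise and flatness.** Hessian-based bounds for noise injection appear in [23]. Fathollah Pour and Ashtiani [6] use noise between layers to control covering numbers. Han and Niles-Weed [8] show that a randomly permuted noisy vector is close to a product distribution. That is a related interaction between noise and permutations, for coordinates rather than vertices. Flat or sparse solutions are known to generalize poorly in other settings [12, 15, 21].

**Learning on graphs.** Chen et al. [5] study which subgraphs graph neural networks can count. Kiani et al. [11] construct computationally hard functions from the degree counts of random graphs. We also use degrees, in order to construct interpolators of small norm.

**Techniques.** Signed subgraph counts are the standard orthogonal basis for random graph statistics [9]. Our embedding estimate is an inequality of Finner's type [7]. The layer-by-layer power series in Lemma A.2 adapts an idea from [17, 25]. Representing polynomials by random features, as in Theorem 3.2, is standard [10]. The main new ingredient is Proposition A.3, which approximates all the networks at once on a typical graph.

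## 5 Conclusion

On Erdős–Rényi graphs, relabeling and weight noise reduce the memorization capacity of the networks in Assumption 2.2 to polylogarithmic. For counting tasks and these networks, this answers an asymptotic form of the question in [24]. Three problems remain. Our threshold $n_0$ is very large and grows as a tower in the depth, so useful finite-size bounds need another argument. The proof does not handle unbounded activations beyond one hidden layer. We also do not know the best exponents in Theorems 3.1 and 3.4.

## A Complete Proof of the Generalization Bound

**Proof sketch.** We first show that the noise-averaged moments of a network are sums of functions with controlled derivatives. We then show that averaging such functions over $\mathcal G$ brings them close to a fixed space of small dimension. A VC inequality for that space completes the argument. Throughout, $n$ is sufficiently large, and $\bar F(x)=\mathbb E_gF(gx)$.

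**Definition A.1.** A smooth function $F:\mathbb R^d\to\mathbb R$ has *type* $(B,R)$ if the following holds for every $r\ge0$. There is a finitely supported measure $\nu_r$ of mass at most $BR^r$, on $r$-tuples of nonnegative vectors of Euclidean norm at most one, such that
$$\sup_x|\partial_{e_1}\cdots\partial_{e_r}F(x)|\le\int u_1(e_1)\cdots u_r(e_r)\,d\nu_r\qquad\text{for all }e_1,\dots,e_r.$$
For $r=0$ this means $\sup|F|\le B$. For $t>0$, let $\|F\|_t$ be the infimum of $\sum_iB_ie^{tR_i}$ over countable decompositions $F=\sum_iF_i$ in which $F_i$ has type $(B_i,R_i)$.

By the Leibniz rule, a product of functions of types $(B,R)$ and $(B',R')$ has type $(BB',R+R')$. Hence $\|\cdot\|_t$ is submultiplicative. It is also countably subadditive, and $\|1\|_t\le1$.

**Lemma A.2.** *Consider a network with a measurable activation $|\phi|\le1$ and pre-activations*
$$\langle u_j,x\rangle+b_j^1+\xi^1_j,\qquad \langle v_j^l,h^{l-1}\rangle+b_j^l+\xi_j^l\quad(2\le l\le L).$$
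*Suppose that $\|u_j\|_2,\|v_j^l\|_1\le\Lambda'$ and that the $\xi_j^l$ are independent $\mathcal N(0,\sigma^2)$ variables. There is $Q=Q(t,L,\Lambda',\sigma)$ such that, for all $r$ and all $j_1,\dots,j_r$,*
$$\big\|\mathbb E_\xi[h^L_{j_1}\cdots h^L_{j_r}]\big\|_t\le Q^r .$$

**Proposition A.3.** *For every $\gamma>0$ and $q$, there are $t>0$ and $c_0$ with the following property. There is a space $\mathcal V$ of invariant functions of the graph, of dimension $D\le(\log n)^{c_0}$, whose orthogonal projection $\Pi$ in $L^2(G(n,p))$ satisfies*
$$\mathbb E\,Z(x)\le n^{-\gamma},\qquad\text{where } Z(x):=\sup_{\|F\|_t\le1}|\bar F(x)-\Pi F(x)|.$$

The supremum is inside the expectation. This is needed because the trained network depends on the training graphs.

We also use the relative deviation inequality of Vapnik and Chervonenkis. The form below follows from [3, Theorem 5.1] and Sauer's lemma.

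**Theorem A.4.** *Let a class of sets have VC dimension at most $V$, and let $P_N$ be the empirical measure of $N$ samples from $P$. With probability at least $1-\delta$, every set $S$ in the class satisfies*
$$P(S)\le2P_N(S)+\frac{4\big(V\log(2N+1)+\log(4/\delta)\big)}N.$$

### A.1 Proof of Theorem 3.1

Apply Proposition A.3 with $\gamma=4C+11$, and put $\Lambda'=\Lambda+3\sigma$. Fix $W\in\mathcal W$. Split the noise as $U=(U',\xi)$, where $\xi$ acts on the hidden biases.

**Step 1: reduction to Lemma A.2.** Let $\mathcal E$ be the event that every row of $U'$, including the output row, has rms at most $3\sigma$. A standard Gaussian vector in $\mathbb R^k$ has norm above $3\sqrt k$ with probability at most $e^{-2k}$. Thus
$$\Pr[\mathcal E^c]\le me^{-2d}+Lme^{-2m}\le(L+1)e^{-n}.$$
The output is bounded by $|a_0|$ plus the rms of the perturbed output row times $\mathrm{rms}(h^L)$. Its fourth moment is therefore $n^{O(1)}$, uniformly in $W$, $m$ and the input. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $n^{O(1)}e^{-n/2}$ to its first two moments.

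In the Lipschitz case, clip $\phi$ to $[-M,M]$, where $M=n^{C+3}$. On $\mathcal E$, each pre-activation has absolute value at most $\Lambda'n^2+n^C\le M/2$ before $\xi$ is added. Clipping thus changes neuron $j$ by at most $|\xi_j|\mathbf 1[|\xi_j|>M/2]$, and changes the first two output moments by at most $e^{-n}$. Divide the clipped activation by $M$ and multiply the perturbed output weights by $M$. In both cases, the activation is now bounded by one.

Write $g'=\pi g$, so that $\pi$ is uniform and independent of $g$. Then $\tilde x=J_\pi gx$, where $J_\pi=(1-\alpha)I+\alpha\pi$ has operator norm at most one. For fixed $\pi$ and $U'\in\mathcal E$, let $F_1(x)$ and $F_2(x)$ be the first two moments over $\xi$ of the output at $J_\pi x$. After absorbing $J_\pi$ into the first layer, the network satisfies the hypotheses of Lemma A.2. Hence
$$\|F_i\|_t\le\big(n^C+n^{C+3}(n^C+3\sigma)Q\big)^i\le n^{i(2C+4)},\qquad i=1,2.$$

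**Step 2: approximation of the loss.** Averaging over $g$ turns $F_i$ into $\bar F_i$. Put $\Psi_i=\mathbb E_{U',\pi}[\mathbf 1_{\mathcal E}\Pi F_i]\in\mathcal V$. For every graph,
$$\big|\mathbb E_{U,g,g'}f_{W+U}(\tilde x)^i-\Psi_i(x)\big|\le n^{i(2C+4)}Z(x)+e^{-n/3}.$$
The set $\mathcal X_0=\{Z\le n^{1-\gamma}\}$ does not depend on $W$, and it has probability at least $1-1/n$. Define $\Phi_W(x,y)=\Psi_2(x)-2y\Psi_1(x)+y^2$. Then
$$|\ell_W(x,y)-\Phi_W(x,y)|\le1/n\qquad\text{for }x\in\mathcal X_0,\ |y|\le n^C.\tag{3}$$

**Step 3: uniform convergence.** The functions $\Phi_W-s$, for $s\in\mathbb R$, lie in one vector space of dimension at most $2D+2$. The sets
$$S_{W,s}=\{(x,y):x\in\mathcal X_0,\ \Phi_W(x,y)>s\}$$
therefore form a class of VC dimension at most $2D+2$. By (3),
$$\mathcal L(W)\le\frac2n+\int_0^1P(S_{W,s})\,ds,\qquad\int_0^1P_N(S_{W,s})\,ds\le\hat{\mathcal L}(W)+\frac1n.$$
Integrating Theorem A.4 over $s$ gives (2). ∎

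### A.2 Proof of Lemma A.2

Let $\eta$ be the density of $\mathcal N(0,\sigma^2)$. Consider $\psi=\chi*\eta$ with $|\chi|\le1$.

**The first layer.** Choose a smooth, even partition of unity $(\vartheta_i)_{i\ge0}$ on $\mathbb R$ with uniformly bounded $C^2$ norms, such that $\vartheta_i$ is supported on $i-1\le|\omega|\le i+1$. Define $\eta_i$ by $\hat\eta_i(\omega)=\vartheta_i(\omega)e^{-\sigma^2\omega^2/2}$. Then $\eta=\sum_i\eta_i$, and
$$\|\eta_i\|_1=O\big(\|\hat\eta_i\|_1+\|\hat\eta_i''\|_1\big)=O_\sigma\big(e^{-\sigma^2i^2/4}\big).$$
Bernstein's inequality [2, Chapter 11] states that a bounded function $f$ with Fourier support in $[-\Omega,\Omega]$ satisfies $\|f^{(r)}\|_\infty\le\Omega^r\|f\|_\infty$. So, for $\|u\|\le\Lambda'$, the function $(\chi*\eta_i)(\langle u,x\rangle+b)$ has type $(\|\eta_i\|_1,(i+1)\Lambda')$. Summing over $i$ gives
$$\|\psi(\langle u,\cdot\rangle+b)\|_t\le Q_1$$
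for some $Q_1=Q_1(t,\Lambda',\sigma)\ge1$. By independence, a first-layer moment of order $r$ is a product of at most $r$ such functions, with each $\chi$ a power of $\phi$. Its norm is at most $Q_1^r$.

**The induction step.** Suppose that the claim holds at layer $l$ with constant $Q_l\ge1$. Differentiating the Gaussian density gives $\|\psi^{(k)}\|_\infty\le\sigma^{-k}\sqrt{k!}$. Taylor expansion at $b$ therefore writes $\psi(\langle v,h\rangle+b)$, for $\|v\|_1\le\Lambda'$, as a power series $\sum_\beta c_\beta h^\beta$ with
$$\sum_\beta|c_\beta|Q_l^{|\beta|}\le\sum_{k\ge0}\frac{(\Lambda'Q_l/\sigma)^k}{\sqrt{k!}}=:Q_{l+1}.$$
Given $h^l$, a moment of order $r$ at layer $l+1$ is a product of at most $r$ such series. The weighted coefficient sum of the product is at most $Q_{l+1}^r$. Since $|h^l_j|\le1$, we can take expectations term by term. The induction hypothesis and subadditivity complete the proof. ∎

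### A.3 Proof of Proposition A.3

The monomials $x_S=\prod_{e\in S}x_e$, over edge sets $S$, are an orthonormal basis of $L^2(G(n,p))$. Call a $\mathcal G$-orbit $H$ of edge sets a *shape*. The functions
$$\psi_H=|H|^{-1/2}\sum_{S\in H}x_S$$
are an orthonormal basis of the invariant functions, and $\bar F=\sum_H\langle F,\psi_H\rangle\psi_H$ on graphs.

A non-root vertex of $S$ is *inner* if its degree is at least two, and a *leaf* if its degree is one. The *skeleton* is the subgraph induced on the roots and inner vertices. A shape is determined by its skeleton, the number of leaves attached to each skeleton vertex, and the number of edges joining two leaves. Consequently,
$$\#\{\text{shapes with fewer than }k_0\text{ inner vertices and at most }r\text{ edges}\}=O_{k_0,q}\big((r+1)^{k_0+q}\big).\tag{4}$$

Set
$$k_0=\max\{q,\lceil4\gamma\rceil+5\},\qquad R=\frac{\log n}{400},\qquad\rho=n^{1/40}.$$
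Let $\mathcal H$ consist of the shapes with fewer than $k_0$ inner vertices and at most $\log^2n$ edges. Let $\mathcal V$ be the span of the corresponding $\psi_H$. Its dimension is polylogarithmic by (4).

Let $Z_0(x)$ be the supremum of $|\bar F(x)-\Pi F(x)|$ over functions of type $(1,R)$. We first prove
$$\mathbb EZ_0\le n^{-\gamma-1}.\tag{5}$$
For a set $\mathcal B$ of shapes, let $\mu(\mathcal B)$ be the supremum of $\sum_{H\in\mathcal B}\langle F,\psi_H\rangle^2$ over these functions. We have $\mathbb E\sum_{H\in\mathcal B}\psi_H^2=|\mathcal B|$. By Cauchy–Schwarz, every partition of the shapes outside $\mathcal H$ into blocks gives
$$\mathbb EZ_0\le\sum_{\mathcal B}\sqrt{\mu(\mathcal B)\,|\mathcal B|}.\tag{6}$$

For an edge set $K$, put $\tau(K)=\sup|\partial_KF|$. Let $\Delta_K$ be the iterated divided difference over the two values of each coordinate in $K$. It is an average of $\partial_K$ over a box, so $|\Delta_KF|\le\tau(K)$. Moreover,
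$$\Delta_KF=\sum_{S\supseteq K}\langle F,x_S\rangle x_{S\setminus K}.\tag{7}$$
In particular, $|\langle F,x_S\rangle|\le\tau(S)$. The majorant in Definition A.1 has Euclidean norm at most $R^r$ as a tensor, and an $r$-set has $r!$ orderings. Thus
$$\mu(\mathcal B)\le R^{2r}/r!\qquad\text{if all shapes in }\mathcal B\text{ have }r\text{ edges}.\tag{8}$$

We split the shapes outside $\mathcal H$ into three families.

**Family 1: more than $\rho$ edges.** Let $\mathsf g_r$ count the unlabeled graphs with $r$ edges and no isolated vertices. Such a graph consists of a maximal spanning forest with $f$ edges, on at most $2f$ vertices, and $s=r-f$ further edges.

There are at most $16^f$ possible forests. Indeed, joining a new root to one vertex of each component gives a rooted tree with at most $2f$ edges, and there are at most $4^{i-1}$ rooted plane trees with $i\ge1$ edges. The further edges can be chosen in at most $(2f)^{2s}/s!$ ways. Using $r!\ge f!\,s!$, we obtain for $z>0$
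$$\sum_r\frac{\mathsf g_rz^{2r}}{r!}\le\sum_f\frac{(16z^2)^f}{f!}\sum_s\frac{(2fz)^{2s}}{(s!)^2}\le\exp\big(16z^2e^{4z}\big).$$
Marking the roots multiplies the count by at most $(2r+1)^q$. Take $z=2R$ and use one block for each $r$. By (8), this family contributes to (6) at most
$$\sum_{r>\rho}(2r+1)^{q/2}\,2^{-r}\exp\big(32R^2n^{1/50}\big)=n^{-\omega(1)}.$$

**Family 2: fewer than $k_0$ inner vertices, and $r\in(\log^2n,\rho]$ edges.** Use one block for each $r$. Here $R^{2r}/r!\le(eR^2/r)^r\le4^{-r}$. By (4) and (8), the contribution is $n^{-\omega(1)}$.

**Family 3: $k\ge k_0$ inner vertices, and at most $\rho$ edges.** Reduce an edge set by keeping its skeleton and, at each inner vertex, two of the attached leaves (or all of them if there are fewer). The reduced set has the same inner vertices. Its number $s$ of edges depends only on the shape, and $k\le s\le\rho$. Let $\mathcal B_{k,s}$ be the block with given $k$ and $s$.

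*The size of the block.* The skeleton has at most $k+q\le2k$ vertices, and between $s-2k$ and $s$ edges. For each such edge count $i\ge0$, the number of skeletons is at most $(2k)^{2i}/i!\le\rho^{2k}(2k)^{2s}/s!$. The remaining data have at most $(\rho+1)^{2k+1}$ values. Hence
$$|\mathcal B_{k,s}|\le(2k+1)(\rho+1)^{2k+1}\rho^{2k}\frac{(2k)^{2s}}{s!}\le\rho^{6k}\frac{(2k)^{2s}}{s!}.\tag{9}$$

*The mass of the block.* Let $\mathcal K$ be the family of edge sets with $s$ edges and exactly $k$ inner vertices. Every edge set whose shape is in the block contains a member of $\mathcal K$. Applying (7) to $\bar F$ gives
$$\sum_{H\in\mathcal B_{k,s}}\langle F,\psi_H\rangle^2\le\sum_{K\in\mathcal K}\mathbb E(\Delta_K\bar F)^2\le\sum_{K\in\mathcal K}\big(\mathbb E_g\tau(gK)\big)^2=\mathbb E_g\sum_{K\in\mathcal K}\tau(K)\tau(gK).$$
The equality holds because $\mathcal K$ is a union of orbits.

In each $K$, select two edges at every inner vertex. This gives $j\le\min\{2k,s\}$ distinct edges, which themselves have exactly $k$ inner vertices. List them first, and list the other edges in any of the $(s-j)!$ orders. For each resulting list,
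$$\tau(K)\tau(gK)\le\iint\prod_{i=1}^su_i(e_i)u_i'(ge_i)\,d\nu_s(u)\,d\nu_s(u').$$
Average over these orders and sum over $K$. Then let the last $s-j$ edges range freely, using $\sum_eu_i(e)u_i'(ge)\le1$. The mass of the block is at most
$$\sum_{j=1}^{\min\{2k,s\}}\frac1{(s-j)!}\iint\mathbb E_g\sum_{(e_1,\dots,e_j)}\prod_{i=1}^ju_i(e_i)u'_i(ge_i)\,d\nu_s\,d\nu_s,\tag{10}$$
where the inner sum is over tuples of distinct edges with exactly $k$ inner vertices.

These tuples form at most $(2j+q)^{2j}\le(3\rho)^{2j}$ orbits. Fix an orbit $O$ whose tuples have $l$ leaves. Let $I$ be the number of injections of their $k+l\le2\rho$ non-root vertices into the non-roots. Then $|O|\le I$ and $I\ge n^{k+l}/2$. We claim that
$$\frac1{|O|}\sum_{(e_i)\in O}\prod_iu_i(e_i)\le\frac{2^{j/2}n^{l/2}}I.\tag{11}$$

To prove this, regard each factor as a function of the images of its non-root endpoints. Its Euclidean norm is at most $\sqrt2$. For each leaf, add a constant factor $1$, of norm at most $\sqrt n$. Every variable now occurs in at least two factors. Drop injectivity and sum out the variables one at a time, using
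$$\sum_v\prod_if_i(v)\le\prod_i\Big(\sum_vf_i(v)^2\Big)^{1/2}$$
for two or more nonnegative factors. Each step preserves the Euclidean norm of every factor. The total is at most the product of the norms, which proves (11).

The contribution of $O$ to the integrand of (10) is $|O|$ times the product of two averages of the form (11). It is at most $2^jn^l/I\le2^{j+1}n^{-k}$. Since $1/(s-j)!\le\rho^j/s!$,
$$\mu(\mathcal B_{k,s})\le\frac{2R^{2s}}{s!\,n^k}\sum_{j\le2k}(18\rho^3)^j\le\frac{\rho^{7k}R^{2s}}{s!\,n^k}.$$
Together with (9), this yields
$$\mu(\mathcal B_{k,s})\,|\mathcal B_{k,s}|\le\frac{\rho^{13k}}{n^k}\Big(\frac{(2kR)^s}{s!}\Big)^2\le\Big(\frac{\rho^{13}e^{4R}}n\Big)^k\le n^{-k/2}.$$
Family 3 therefore contributes at most $\rho\sum_{k\ge k_0}n^{-k/4}=o(n^{-\gamma-1})$ to (6). This proves (5).

**General functions.** Take $t=400(\gamma+1)$. If $\|F\|_t\le1$, choose a decomposition with $\sum_iB_ie^{tR_i}\le2$. The terms with $R_i\le R$ contribute at most $2Z_0(x)$ to $|\bar F(x)-\Pi F(x)|$. The sum of the other terms is bounded everywhere by $2e^{-tR}=2n^{-\gamma-1}$. Applying Cauchy–Schwarz to its projection gives
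$$Z(x)\le2Z_0(x)+2n^{-\gamma-1}\Big(1+\Big(\sum_{H\in\mathcal H}\psi_H(x)^2\Big)^{1/2}\Big).$$
Thus $\mathbb EZ\le(4+2\sqrt D)\,n^{-\gamma-1}\le n^{-\gamma}$. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of Theorem 3.2

**The label is a polynomial in $\tilde x$.** This is immediate for $\alpha\in\{0,1\}$. Otherwise, since $\alpha\ne1/2$, the four possible pairs $((gx)_e,(g'x)_e)$ give four distinct values of $\tilde x_e$. Lagrange interpolation expresses $(gx)_e$ as a cubic in $\tilde x_e$ with coefficients $n^{O(1)}$. By invariance, $y(x)=y(gx)=Y(\tilde x)$ for a polynomial $Y$ of bounded degree with coefficients $n^{O(1)}$.

**Representing a monomial.** For each fixed $r$, there is a function $\zeta_r$ on $[-n^2,n^2]$, bounded by $n^{O(1)}$, such that
$$G_r(z)=\int\zeta_r(b)\phi(z+b)\,db$$
agrees on $|z|\le n^2/2$ with a polynomial $p_r$ whose leading term is $z^r/r!$.

- For $r\le1$, take $\zeta_r$ affine on $[n^2/2,n^2]$ and zero elsewhere, with $\int\zeta_r(b)(z+b)\,db=z^r$.
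- For $r\ge2$, take $\zeta_r(b)=(-b)^{r-2}/((1-\lambda)(r-2)!)$, and use $G_r''(z)=(1-\lambda)\zeta_r(-z)$.

Let $\beta$ be a multi-index with $|\beta|=r$, and let $\mathrm{He}_\beta$ be the corresponding product of probabilists' Hermite polynomials. Define
$$a_\beta(w,b)=2n^2d^{r/2}\,\mathrm{He}_\beta(w)\,\zeta_r(b).$$
Fix $\tilde x$ with $\|\tilde x\|_\infty\le n$, and let $U_w,\xi$ be the noise on one neuron. The variable $z=\langle w+U_w,\tilde x\rangle/\sqrt d+\xi$ is a centered Gaussian with standard deviation $O(n)$. Replacing $G_r$ by $p_r$ and integrating by parts in $w$ gives
$$\mathbb E[a_\beta(w,b)\phi(z+b)]=d^{r/2}\,\mathbb E[\mathrm{He}_\beta(w)G_r(z)]=\tilde x^\beta+O(e^{-n}).$$

**A comparator.** Summing over the monomials of $Y$ gives a coefficient function $a^*$ with fourth moment $n^{O(1)}$. Set $a_j=a^*(w_j,b_j)$ and $a_0=0$. Over the initialization and the noise, the output is an average of $m$ independent terms. Each has mean $Y(\tilde x)+O(e^{-n/2})$ and variance $n^{O(1)}$. For a sufficiently large polynomial $m$, the expected training loss is therefore at most $n^{-3}$.

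By Markov's inequality, with probability $1-o(1)$ the comparator has $\hat{\mathcal L}\le n^{-2}$ and $\|\theta\|\le n^C$. Here $C$ does not depend on $m$, and we enlarge it so that $C\ge2$ and $|y|\le n^C$. With probability $1-o(1)$, we also have $\mathrm{rms}(w_j)\le2$ for every $j$.

**Optimization.** The objective is convex in $\theta$. On the ball of radius $n^C$, its stochastic gradients have second moment at most $\Gamma^2=n^{O(1)}$. With a suitable step size, $\mathsf T$ steps of averaged projected stochastic gradient descent give expected suboptimality $O(n^C\Gamma/\sqrt{\mathsf T})$ [14]. Polynomially many steps thus give $\hat{\mathcal L}\le1/n$ with probability $1-o(1)$. The output lies in $\mathcal W$ with $\Lambda=2$. Apply (1) and Theorem 3.1 with $\delta=1/n$. ∎

### B.2 Interpolating with Degrees

From now on, $x$ is uniform on $\{\pm1\}^d$ and $\mathcal G=S_n$. Write a network as
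$$f(x)=a_0+\sum_jc_j\phi(z_j(x)),\qquad z_j(x)=\langle u_j,x\rangle+b_j,$$
where $c_j=a_j/m$ and $u_j=w_j/\sqrt d$. Put $\mathsf P(f)=\sum_j|c_j|\,\|u_j\|$. The notation $\tilde O$ hides powers of $\log n$.

**Lemma B.1.** *Let $N\le n^{1/10}$. With probability $1-o(1)$, for every $r\in\mathbb R^N$ there is an invariant network with at most $n^2/2$ neurons such that*
$$f(x_i)=r_i\ \text{ for all }i,\qquad \mathsf P(f)\le\tilde O(n^{1/2}N^4)\,\|r\|.$$
*Each of its neurons satisfies $|b_j|,\ |z_j(gx_i)|=O(\log n)\|u_j\|$ for all $i$ and $g$.*

*Proof.* Let $s_v(x)=\sum_{u\ne v}x_{uv}$, $\omega_0=(\log n)/\sqrt n$ and $M=\lceil N^2\log n\rceil$. For $1\le k\le M$, define
$$X_k(x)=n^{-1/2}\sum_ve^{\mathrm ik\omega_0 s_v(x)}.$$
Let $(k_v)$ be a nonzero integer vector supported on at most four vertices, with $|k_v|\le2M$. Since $2M\omega_0<\pi/2$, the edges from one vertex of the support to the vertices outside it give
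$$\Big|\mathbb E\,e^{\mathrm i\omega_0\sum_vk_vs_v}\Big|=\prod_{u<v}|\cos(\omega_0(k_u+k_v))|\le(\cos\omega_0)^{n-4}=n^{-\omega(1)}.$$
Expanding the products and keeping the terms with zero frequency vector, we obtain
$$\mathbb EX_k\overline{X_l}=\delta_{kl}\pm n^{-\omega(1)},\qquad\mathbb E|X_k|^2|X_l|^2\le1+\delta_{kl}+n^{-\omega(1)}.$$
Let $\mathbf X=(X_k(x_i))\in\mathbb C^{N\times M}$. By these estimates, each entry of $M^{-1}\mathbf X\mathbf X^*-I$ has second moment at most $2/M$. Since $N^2/M\to0$, we have $\mathbf X\mathbf X^*\succeq(M/2)I$ with probability $1-o(1)$. On this event, $\mathbf X\beta=r$ has a solution with $\|\beta\|_1\le\sqrt2\|r\|$.

Put $\psi(s)=n^{-1/2}\,\mathrm{Re}\sum_k\beta_ke^{\mathrm ik\omega_0 s}$, so that $\sum_v\psi(s_v(x_i))=r_i$. By Hoeffding's inequality, with probability $1-o(1)$ all the training values $|s_v(x_i)|$ are at most $S=\lceil\sqrt n\log n\rceil$. On the integers in $[-S,S]$, piecewise linear interpolation gives
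$$\psi(s)=\psi(-S)+\sum_{k=-S}^{S-1}\kappa_k(s-k)_+,$$
where
$$\sum_k|\kappa_k|\le\|\psi'\|_\infty+2S\|\psi''\|_\infty=\tilde O(M^2/n)\,\|r\|.$$
Finally, $z_+=(\phi(z)+\lambda\phi(-z))/(1-\lambda^2)$. Use this representation for each of the $n$ linear forms $s_v$, whose weight vectors have norm $\sqrt{n-1}$. The resulting network has $4nS\le n^2/2$ neurons and satisfies the stated bounds. ∎

**Proof of Corollary 3.3.** Since $\ell_W(x,1)+\ell_W(x,-1)\ge2$, every network has $\mathcal L(W)\ge1/2$. Part 1 follows from (2) with $\delta=1/n$.

For part 2 without noise, use Lemma B.1 with $m=n^2$ and rescale each neuron to $\|u_j\|=1$.

For part 2 without relabeling, note that the Gram matrix of the vectors $x_i/\sqrt d$ differs from $I$ by $o(1)$ in Frobenius norm, with probability $1-o(1)$. Some linear function with coefficients at most one in absolute value therefore fits the labels. The comparator construction in Section B.1 represents this function with noisy training loss at most $1/n$. ∎

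### B.3 Proof of Theorem 3.4

We use the standard decomposition $\mathbb R^d=V_0\oplus V_1\oplus V_2$ into pairwise non-isomorphic, absolutely irreducible representations of $S_n$. Their dimensions are $d_0=1$, $d_1=n-1$ and $d_2=n(n-3)/2$. The space $V_0$ consists of the constant vectors, and $V_2$ of the vectors that sum to zero around every vertex. Writing $P_k$ for the projections, Schur orthogonality gives
$$\mathbb E_g\langle u,gv\rangle^2=\sum_{k=0}^2\frac{\|P_ku\|^2\|P_kv\|^2}{d_k}.\tag{12}$$

**Step 1: a cheap interpolator.** Substituting $A_e=(1+x_e)/2$ gives
$$T(x)=\frac18\binom n3+\frac{n-2}8\sum_ex_e+r(x),$$
where $8r$ is the sum of $x_S$ over all two-edge paths and all triangles. Orthogonality gives $\mathbb Er^2\le n^3$. With probability $1-o(1)$, the vector $(r(x_i))_i$ has norm at most $\sqrt Nn^{3/2}\log n$.

Fit this vector by Lemma B.1, and represent the linear term with two more neurons. The result is an invariant interpolator $f_0$ with
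$$\mathsf P(f_0)=\tilde O(n^2N^{9/2})=\tilde O(n^{2.45}).$$
By Hoeffding's inequality, with probability $1-o(1)$ the two extra neurons also obey the pre-activation bound of the lemma.

**Step 2: the selected interpolators are cheap.** By the AM–GM inequality, every network satisfies
$$\mathcal R_{\rm wd}=\sum_j\big(m^2c_j^2+d\|u_j\|^2+b_j^2\big)\ge2m\sqrt d\,\mathsf P(f).$$
Rescaling the neurons of $f_0$ gives $\mathcal R_{\rm wd}=O(m\sqrt d)\,\mathsf P(f_0)$.

For the Hessian trace, let $\hat{\mathbb E}$ average over the points $gx_i$. Then
$$\mathcal R_{\rm H}=2\sum_j\hat{\mathbb E}\Big[\frac{\phi(z_j)^2}{m^2}+2c_j^2\phi'(z_j)^2\Big]\ge\frac{4\sqrt2\lambda^2}m\sum_j|c_j|\big(\hat{\mathbb E}z_j^2\big)^{1/2}.$$
By (12), the variance of $\langle u,gx_i\rangle$ under $\hat{\mathbb E}$ equals
$$\|P_0u\|^2\,\mathrm{Var}_i\Big(\frac{\langle\mathbf 1,x_i\rangle}{\sqrt d}\Big)+\sum_{k=1}^2\|P_ku\|^2\cdot\frac1N\sum_i\frac{\|P_kx_i\|^2}{d_k}.$$
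The variable $\|P_kx\|^2/d_k$ has mean one and variance at most $2/d_k$. Since $N\to\infty$, the three coefficients above tend to one in probability. Thus, with probability $1-o(1)$, we have $\hat{\mathbb E}z_j^2\ge\|u_j\|^2/2$ for every possible neuron. It follows that $\mathcal R_{\rm H}\ge4\lambda^2\mathsf P(f)/m$. Rescaling the neurons of $f_0$ gives $\mathcal R_{\rm H}=O(\log n)\,\mathsf P(f_0)/m$.

In both cases, every interpolator in the theorem satisfies
$$\mathsf P(f)\le n^{2.46}.\tag{13}$$

**Step 3: cheap networks barely react to a switch.** For four distinct vertices $v_1,\dots,v_4$, define
$$\chi=\mathbf 1_{v_1v_2}-\mathbf 1_{v_2v_3}+\mathbf 1_{v_3v_4}-\mathbf 1_{v_4v_1}\in V_2.$$
The *switch* $\iota$ negates these four coordinates if $x$ agrees on them with $\chi$ or with $-\chi$. Otherwise it does nothing. It is an involution, it preserves the uniform law, and it moves $x$ with probability $1/8$.

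The function $F(x)=\mathbb E_g\phi(\langle u,gx\rangle+b)$ is convex. It has the subgradient
$$\zeta(x)=\mathbb E_g\big[\phi'(\langle u,gx\rangle+b)\,g^{-1}u\big],$$
which satisfies $\zeta(gx)=g\zeta(x)$. For a unit vector $v\in V_2$, equation (12) gives $|\langle\zeta(x),v\rangle|\le\mathbb E_g|\langle u,gv\rangle|\le\|u\|/\sqrt{d_2}$. Using equivariance and (12) once more,
$$\mathbb E_x\langle\zeta(x),\chi\rangle^2=\frac{4\,\mathbb E_x\|P_2\zeta(x)\|^2}{d_2}\le\frac{4\|u\|^2}{d_2^2}.$$
Since $\iota x-x\in\{0,\pm2\chi\}$, convexity gives
$$|F(\iota x)-F(x)|\le2|\langle\zeta(x),\chi\rangle|+2|\langle\zeta(\iota x),\chi\rangle|.$$
Summing over neurons and using (13), we obtain
$$\mathbb E_x|\bar f(\iota x)-\bar f(x)|\le8\,\mathsf P(f)/d_2=O(n^{0.46}).\tag{14}$$

**Step 4: the triangle count reacts much more.** Fix an integer $J$ and take $J$ switches on disjoint vertex sets. They commute, and they partition the graphs into classes. A class has $2^{J'}$ members, where $J'$ is the number of switches that move its members. For a random graph, $J'\sim\mathrm{Bin}(J,1/8)$.

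Fix two different assignments to the edges among the $4J$ chosen vertices, and draw all other edges at random. The difference of the two triangle counts is $O_J(1)$ plus a sum of $n-4J$ independent, identically distributed, bounded variables, one for each outside vertex $v$. Each variable is a nonzero combination of distinct monomials $A_{uv}A_{u'v}$, so it is not constant. By the central limit theorem, the difference exceeds $n^{0.49}$ in absolute value with probability $1-o(1)$.

There are only $O_J(1)$ pairs of assignments. Combining this with (14) and Markov's inequality, with probability $1-o(1)$ all distinct $x',x''$ in the class of a random graph satisfy
$$|T(x')-T(x'')|>n^{0.49},\qquad|\bar f(x')-\bar f(x'')|\le n^{0.47}.$$
At most one member of such a class can have $|\bar f-T|\le n^{0.48}$. Therefore
$$\Pr_x\big[|\bar f(x)-T(x)|\le n^{0.48}\big]\le\mathbb E\,2^{-J'}+o(1)=(15/16)^J+o(1),$$
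uniformly over networks satisfying (13). Since $J$ is arbitrary, this probability tends to zero. Finally, $\ell_W(x,T(x))\ge(\bar f(x)-T(x))^2$, so $\mathcal L(W)=1-o(1)$. ∎
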